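\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\dm}{\delta_{\max}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eq}{\mathrm{eq}}

\title{Sharp Thresholds for Price Manipulability in\\ Multi-Unit and Matroid First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price manipulability of a first-price auction is the expected largest fraction of her payment that a winner could save by lowering her bid. For $k$ units and $n$ truthful bidders with i.i.d.\ continuous monotone hazard rate (MHR) values, Brustle, D\"utting and Sivan showed that it vanishes for constant $k$ and need not vanish for $k=\sqrt n$. They asked for the exact boundary, for finite-market bounds, and for an extension to matroids.

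We answer these three questions for the MHR class. With $k<n$ units, worst-case manipulability lies between $H_k/(H_n+1)$ and $H_k/H_n$, where $H_j$ is the $j$-th harmonic number. The boundary is therefore $k=n^{o(1)}$. For an arbitrary matroid, let $d_j$ be the least number of bidders whose removal lowers the rank by $j$. Our main theorem shows that worst-case manipulability is within universal constant factors of $\max_j H_j/H_{d_j}$, and differs from it by $o(1)$ as $d_1\to\infty$.

We also find the tight rate, up to constants, when the $k$-unit auction is played in its symmetric equilibrium. There, worst-case MHR manipulability vanishes if and only if $n-k\to\infty$. This corrects an earlier claim that truthful and equilibrium bids lead to the same limit.
\end{abstract}

\section{Introduction}

A winner of a first-price auction pays her own bid. The rule is easy to explain and to audit, but a winner who later sees the competing bids will usually find that she paid too much. If the overpayment is a large part of the price, she has good reason to keep adjusting her bid. One would like to know how much competition removes this incentive.

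Brustle, D\"utting and Sivan~\cite{BDS} studied this question for $k$ identical units and $n$ i.i.d.\ bidders. For bounded distributions they showed that the largest relative overpayment vanishes when $k=o(n)$. Their main theorem for unbounded distributions is that it vanishes for monotone hazard rate (MHR) values when $k$ is constant. They also showed that this fails for exponential values at $k=\lceil\sqrt n\rceil$, and for some $\alpha$-strongly regular distribution at $k=1$, for every $\alpha<1$.

They left three problems open: to locate the MHR boundary in $k$, to treat matroid constraints (starting with the random graph), and to give non-asymptotic bounds. We solve these problems for the worst case over MHR distributions.

\subsection{Our Approach}

We use the metric of~\cite{BDS}, which originates in~\cite{LSZ}. Suppose that all bidders bid their values. For a winner $i$, let $\delta_i$ be the fraction of her payment that she saves by dropping to the lowest bid that still wins. The object of study is $\EE[\dm]$, where $\dm=\max_i\delta_i$.

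When the feasible sets of winners form a matroid, competition may be strong in one part of the market and weak in another. We measure it at every scale. Let $d_j$ be the least number of bidders whose removal lowers the rank by $j$. Equivalently, $d_j$ is the size of the smallest group that is guaranteed $j$ winners, whatever the bids. We show that under MHR values, worst-case manipulability is governed by the single number
\[
\mu=\max_j \frac{H_j}{H_{d_j}},\qquad H_j=1+\frac12+\dots+\frac1j .
\]

\begin{example}[Parallel auctions]
Run $k$ single-item auctions, each with its own $m$ bidders. Then $d_j=jm$, and $\mu=\ln k/\ln(km)+o(1)$ as $m\to\infty$. With exponential values, the manipulability of each separate auction vanishes. But if $k=m$, then by Corollary~\ref{cor:iff} the largest saving among all winners tends to one half.
\end{example}

\subsection{Discussion}

\noindent 1) \emph{What is harder about matroids?} With $k$ units all winners face the same price, and $1-\dm$ is a ratio of two order statistics. In a matroid each winner has her own price, and the largest saving need not belong to the highest bidder. The worst group of bidders gives a lower bound. The main work is to show that the exponentially many groups together do little more damage than the worst one.

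\medskip
\noindent 2) \emph{Truthful or equilibrium bids?} Proposition~6.1(2) of~\cite{BDS} asserts that the metric has the same limit under both. This is incorrect. For exponential values and $k=\lceil\sqrt n\rceil$, the limit is $1/2$ under truthful bids and $0$ in equilibrium. We therefore treat equilibrium bids separately, in Section~\ref{sec:bne}. The results of~\cite{BDS} on truthful bids are not affected.

\subsection{Our Results}

Table~\ref{tab:results} lists the worst case of $\EE[\dm]$ over each class of distributions. Values are i.i.d.\ with a density, and all bidders participate.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{lll}
\toprule
 & MHR & $\alpha$-strongly regular, $\beta=1-\alpha>0$\\
\midrule
$k$ units, truthful & between $\dfrac{H_k}{H_n+1}$ and $\dfrac{H_k}{H_n}$
 & $1-\prod_{l\le k}\frac{l}{l+\beta}+O\big((n-k)^{-\beta/2}\big)$\\
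Rank-$r$ matroid, truthful & between $\mu/2$ and $11\mu$
 & $1-\prod_{l\le r}\frac{l}{l+\beta}+O\big(d_1^{-\beta/2}\big)$\\
$k$ units, equilibrium & $\Theta\Big(\dfrac{\sqrt{1/k-1/n}}{\ln(n/k)}\Big)$
 & $\Theta_\alpha\Big(\sqrt{\tfrac1k+\tfrac1{n-k}}\Big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case manipulability. The first and last rows hold for all $1\le k<n$.}
\label{tab:results}
\end{table}

The first row (Theorem~\ref{thm:k}) extends the MHR theorem of~\cite{BDS} from constant $k$ to $k=n^{o(1)}$, and shows that this range is the largest possible. For $k=n^{c+o(1)}$ the worst case tends to $c$.

Our main result is Theorem~\ref{thm:main}, which covers MHR values on every matroid of positive rank. Besides the constant-factor bounds in the table, it shows that the worst case is $\mu+O(\log\log d_1/\log d_1)$ as $d_1\to\infty$. For $\alpha<1$ the worst case never vanishes, and for large $d_1$ it depends essentially on the rank alone (Theorem~\ref{thm:alpha}).

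In equilibrium the $k$-unit auction is much less manipulable (Theorem~\ref{thm:bne}). The worst case over MHR distributions vanishes exactly when $n-k\to\infty$. For fixed $\alpha<1$ it vanishes exactly when both $k\to\infty$ and $n-k\to\infty$.

\paragraph{Probabilistic participation.} As in~\cite{BDS}, each bidder may take part independently with probability $p$. Theorem~\ref{thm:main} allows any $p\ge1/d_1$, with $\max\{j,pd_j\}$ in place of $d_j$, and is sharp as $pd_1\to\infty$. For spanning forests of the random graph $G(\nu,p)$ with $p\nu\to\infty$, it gives worst-case MHR manipulability $\ln\nu/\ln(p\nu^2)+o(1)$. This is at least $1/2-o(1)$ even for the complete graph.

\subsection{Related Work}

\paragraph{Relative price change metric.} Lavi, Sattath and Zohar~\cite{LSZ} introduced the metric for transaction fee mechanisms, and it was studied further in~\cite{Yao,Deng}. The closest work to ours is~\cite{BDS}. We know of no later work on its open questions.

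\paragraph{Order statistics and random matroids.} Our reduction to one extremal distribution is the classical star-order comparison~\cite{BP}, applied to the strongly regular distributions of~\cite{CR}. The $k$-unit warmup combines it with R\'enyi's representation~\cite{Renyi}. Limit theorems for ratios of order statistics appear in~\cite{BS}.

Janson and Sorkin~\cite{JS} study total VCG payments in matroids with random costs. Lemma~\ref{lem:gaps} is a version of their conditional independence theorem. For the matroid of a linear code, the numbers $d_j$ are Wei's generalized Hamming weights~\cite{Wei}. Lemma~\ref{lem:arrival} is a coupon-collector argument, of a kind familiar from sampling in matroids~\cite{Karger} and codes~\cite{BRY}. Our contribution is to derive matching bounds on the largest relative saving from these tools.

\paragraph{Large first-price auctions in equilibrium.} Swinkels~\cite{Swinkels} proves asymptotic efficiency of large discriminatory auctions. Hartline, Shah and vonAllmen~\cite{HSV} show that the critical bid becomes deterministic as supply grows, for bounded values with a density lower bound. Both allow asymmetric bidders. The concentration of equilibrium prices is thus a known phenomenon. Theorem~\ref{thm:bne} is restricted to i.i.d.\ bidders, but it allows unbounded values and gives the tight rate for every $n$ and $k$.

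\subsection{Open Questions}

Our proofs use both the greedy algorithm and the fact that values are identically distributed. It would be interesting to find the analogue of $\mu$ for matchings, or for asymmetric bidders. We also leave open equilibrium manipulability in general matroids, and the very sparse regime $pd_1<1$.

\section{Preliminaries}

\paragraph{Setting.} Let $M$ be a matroid of rank $r\ge1$ on a set $N$ of $n$ bidders, with rank function $\rk$ and closure $\cl$. Each bidder participates independently with probability $p\in(0,1]$, and values are i.i.d.\ from $F$. The auction scans participants in decreasing order of bids and accepts a bidder whenever the accepted set stays independent. Winners pay their bids. The $k$-unit auction is the case of the uniform matroid of rank $k$.

\paragraph{Distributions.} Throughout, $F$ has a density $f$ that is positive on its support, an interval in $[0,\infty)$. For $\alpha\in[0,1]$ put $\beta=1-\alpha$. The distribution is \emph{$\alpha$-strongly regular} if $(1-F(v))/f(v)-\beta v$ is non-increasing. It is \emph{regular} if this holds with $\alpha=0$, and \emph{MHR} if it holds with $\alpha=1$.

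\paragraph{Relative price change.} Until Section~\ref{sec:bne}, bids equal values. For a winner $i$, let $\tau_i$ be the infimum of the non-negative bids with which she wins, and let $\delta_i=1-\tau_i/v_i$. For all other bidders $\delta_i=0$. We write $\dm=\max_i\delta_i$ and
\[
\Delta_\alpha=\sup\{\EE[\dm]: F\text{ is $\alpha$-strongly regular}\}.
\]

\paragraph{Order statistics.} Let $X_{(1)}>\dots>X_{(n)}$ be the order statistics of $n$ independent standard exponentials. R\'enyi's representation~\cite{Renyi} states that
\begin{equation}\label{eq:renyi}
X_{(j)}=\sum_{l=j}^n \xi_l/l\qquad(1\le j\le n)
\end{equation}
for independent standard exponentials $\xi_l$.

We extend the harmonic numbers to real $x\ge1$ by $H_x=\sum_{l\ge1}\big(\frac1l-\frac1{l+x}\big)$. Since $H_1=1$ and the derivative lies between $1/(1+x)$ and $1/x$,
\begin{equation}\label{eq:H}
\ln(1+x)\le H_x\le1+\ln x .
\end{equation}

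\subsection{General approach and extremal distributions}

Give every bidder an independent standard exponential \emph{score} $y_i$, and put $\lambda=\ln(1/p)$. Let $V(x)=F^{-1}(1-e^{-x})$. We realize the model by letting $i$ participate when $y_i>\lambda$, with value $V(y_i-\lambda)$.

Let $W$ be the basis chosen by the greedy algorithm from all $n$ scores. The winners of the auction are then the participating members of $W$. For a non-loop $i$, define her \emph{threshold} and \emph{gap} by
\[
t_i=\min\big\{t\ge0:\ i\notin\cl(\{l\ne i:y_l>t\})\big\},\qquad z_i=y_i-t_i .
\]
The threshold does not depend on $y_i$. Almost surely, $i\in W$ if and only if $y_i>t_i$. A winner's price $\tau_i$ is $V(t_i-\lambda)$ if $t_i>\lambda$, and $0$ otherwise.

Let $G_\alpha(x)=(e^{\beta x}-1)/\beta$, with $G_1(x)=x$. The choice $V=G_\alpha$ gives $(1-F(v))/f(v)=1+\beta v$, so it is $\alpha$-strongly regular. For $\alpha=1$ it is the exponential distribution.

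\begin{lemma}\label{lem:extremal}
If $F$ is $\alpha$-strongly regular, then $V/G_\alpha$ is non-increasing on $(0,\infty)$. Consequently $\Delta_\alpha$ is attained by $V=G_\alpha$, for every $M$ and $p$.
\end{lemma}

\begin{proof}
The function $V$ is locally absolutely continuous with $V'=(1-F(V))/f(V)$. So $w=V'-\beta V$ is non-increasing. Integrating $(e^{-\beta x}V)'=e^{-\beta x}w$ gives
\[
\frac{V(x)}{G_\alpha(x)}=\frac{V(0)}{\int_0^xe^{-\beta u}\,du}+\frac{\int_0^xe^{-\beta u}w(u)\,du}{\int_0^xe^{-\beta u}\,du}.
\]
Both terms are non-increasing. Hence $V(x)/V(x')\ge G_\alpha(x)/G_\alpha(x')$ for $0<x<x'$. Replacing $V$ by $G_\alpha$ therefore cannot decrease any $\delta_i$, at any score profile. (A winner with $t_i\le\lambda$ has $\delta_i=1$ in both cases.)
\end{proof}

The following estimate is used in our MHR lower bounds.

\begin{claim}\label{cl:cs}
Let $Z$ be distributed as the maximum of $j$ independent standard exponentials, and let $A\ge0$ be independent of $Z$. Then
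\[
\EE\Big[\frac{Z}{A+Z}\Big]\ge\frac{H_j}{\EE A+H_j+1}.
\]
\end{claim}

\begin{proof}
By~\eqref{eq:renyi}, $\EE Z=H_j$ and $\operatorname{Var}Z=\sum_{l\le j}l^{-2}\le H_j$. So $\EE[Z(A+Z)]\le H_j(\EE A+H_j+1)$. By Cauchy--Schwarz, $(\EE Z)^2\le\EE[Z/(A+Z)]\cdot\EE[Z(A+Z)]$.
\end{proof}

\section{Warmup: $k$ identical units}

\begin{theorem}\label{thm:k}
In the $k$-unit auction with $p=1$ and $1\le k<n$,
\[
\frac{H_k}{H_n+1}\le\Delta_1\le\frac{H_k}{H_n}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:extremal} we may take exponential values. By~\eqref{eq:renyi}, $\dm=Z/(A+Z)$ with $Z=\sum_{l\le k}\xi_l/l$ and $A=\sum_{k<l\le n}\xi_l/l$. As $\EE A=H_n-H_k$, Claim~\ref{cl:cs} gives the lower bound.

For the upper bound put $X=A+Z$ and $c_l=\EE[\xi_l/X]$. Fix $l<l'$, and let $X'$ be $X$ with $\xi_l$ and $\xi_{l'}$ exchanged. Then $X-X'$ has the sign of $\xi_l-\xi_{l'}$, so
\[
c_l-c_{l'}=\tfrac12\,\EE\big[(\xi_l-\xi_{l'})(1/X-1/X')\big]\le0 .
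\]
Thus the average of $c_1,\dots,c_k$ with weights $1/l$ is at most the corresponding average of $c_1,\dots,c_n$. These averages are $\EE[\dm]/H_k$ and $1/H_n$.
\end{proof}

\begin{corollary}
In the $k$-unit auction, as $np\to\infty$ and uniformly in $1\le k\le n$,
\[
\Delta_1=\big(1+O(1/\log(np))\big)\min\{1,H_k/H_{np}\}.
\]
In particular, $\Delta_1\to0$ if and only if $k=(np)^{o(1)}$.
\end{corollary}

\begin{proof}
Take exponential values and condition on the number $m$ of participants. By Chebyshev's inequality, $|m-np|\le np/2$ except with probability at most $4/(np)=O(1/H_{np}^2)$. In that range $|H_m-H_{np}|\le\ln2$. Apply Theorem~\ref{thm:k} if $m>k$, and note that $\dm=1$ if $1\le m\le k$.
\end{proof}

\section{Rank loss and its relation to manipulability}\label{sec:rank}

This section contains the main argument. Values are exponential throughout it, so a winner has
\begin{equation}\label{eq:delta}
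\delta_i=1-\frac{(t_i-\lambda)^+}{y_i-\lambda}.
\end{equation}

\begin{definition}[Rank-loss profile]\label{def:mu}
For $1\le j\le r$, let $d_j=\min\{|S|:\rk(N\setminus S)\le r-j\}$. When $pd_1\ge1$, put
\[
\mu=\max_{1\le j\le r}\frac{H_j}{H_{\max\{j,\,pd_j\}}},\qquad L=H_{pd_1}.
\]
\end{definition}

Note that $d_1<\dots<d_r$, that $d_j\ge j$, and that $1/L\le\mu\le1$. For $p=1$ this is the $\mu$ of the introduction.

We first describe the gaps and the scores of the members of $W$. The first lemma is essentially Theorem~3.9 of~\cite{JS}. We include a proof that also allows coloops.

\begin{lemma}\label{lem:gaps}
Given $W$ and $(t_i)_{i\in W}$, the gaps $(z_i)_{i\in W}$ are independent standard exponentials.
\end{lemma}

\begin{proof}
Fix a basis $B$. For $i\in B$, let $C_i=\{l\notin B: B-i+l\text{ is a basis}\}$. Let $t_i^B$ be the largest score in $C_i$, or $0$ if $C_i$ is empty. These numbers depend only on scores outside $B$. A basis is optimal exactly when no single exchange improves it. So almost surely, $W=B$ if and only if $y_i>t_i^B$ for all $i\in B$.

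On this event we claim that $t_i=t_i^B$. If $t\ge t_i^B$, then $\{l\ne i:y_l>t\}\subseteq\cl(B-i)$, so this set does not span $i$. If $t<t_i^B$, take $l\in C_i$ with $y_l>t$. The unique circuit in $B+l$ contains $i$. Each member $i'\in B$ of this circuit has $l\in C_{i'}$, and hence $y_{i'}>y_l>t$. So the bidders other than $i$ with scores above $t$ span $i$. This proves the claim.

Now condition on the scores outside $B$ and on the event $W=B$. The scores in $B$ are independent exponentials, each conditioned to exceed a constant. Memorylessness completes the proof.
\end{proof}

\begin{lemma}\label{lem:arrival}
List $W$ as $w_1,\dots,w_r$ in increasing order of score. There are standard exponentials $\xi_1,\dots,\xi_r$ on the same probability space such that
\[
e^{-y_{w_j}}\le\sum_{l=j}^r\frac{\xi_l}{d_l}\qquad(1\le j\le r).
\]
\end{lemma}

\begin{proof}
Let bidder $i$ arrive at time $-\ln(1-e^{-y_i})$, which is at least $e^{-y_i}$. These times are independent standard exponentials, and higher scores arrive earlier. Let $T_j$ be the arrival time of $w_j$, and put $T_{r+1}=0$.

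At the stopping time $T_{l+1}$, the bidders who have arrived span a flat of rank $r-l$. Its complement $S_l$ has at least $d_l$ members. None of them has arrived yet, and $w_l$ is the first of them to do so. By memorylessness, $\xi_l=|S_l|(T_l-T_{l+1})$ is a standard exponential. Summing over $l\ge j$ gives $T_j\le\sum_{l\ge j}\xi_l/d_l$.
\end{proof}

Together these lemmas show that $\dm$ is unlikely to exceed $\mu$ by much.

\begin{lemma}\label{lem:tail}
Let $pd_1\ge1$, $\eta>0$ and $\varepsilon=\mu+\eta<1$. Then
\[
\Pr[\dm>\varepsilon]\le\frac{e\,(1+\mu/\eta)}{(1-\varepsilon)^2}\;e^{-\eta L}.
\]
\end{lemma}

\begin{proof}
Put $s=\varepsilon/(1-\varepsilon)$, so that $1+s=1/(1-\varepsilon)$.

\emph{From prices to scores.} By~\eqref{eq:delta}, $\delta_i>\varepsilon$ implies that $i\in W$ and $z_i>s(t_i-\lambda)$. Condition as in Lemma~\ref{lem:gaps}. This event then has probability at most $e^{-s(t_i-\lambda)}=p^{-s}e^{-st_i}$, while $e^{-sy_i}$ has mean $e^{-st_i}/(1+s)$. A union bound gives
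\[
\Pr[\dm>\varepsilon]\le(1+s)\,p^{-s}\,\EE\sum_{i\in W}e^{-sy_i}.
\]
Let $q=\lceil s\rceil$. A standard exponential has $L^q$-norm $(q!)^{1/q}\le q\le1+s$. By Lemma~\ref{lem:arrival}, the triangle inequality in $L^q$, and $s\le q$, we obtain
\begin{equation}\label{eq:first}
\Pr[\dm>\varepsilon]\le(1+s)^{1+s}\sum_{j=1}^ra_j^s,\qquad\text{where }a_j=\sum_{l=j}^r\frac1{pd_l}.
\end{equation}

\emph{Summing over scales.} Since $\mu<1$, we have $pd_l>l$ and $H_{pd_l}\ge\max\{L,H_l/\mu\}$ for all $l$. Put $K=e^{\mu L}$. By~\eqref{eq:H},
\[
pd_l\ge e^{-1}\max\{K,l+1\}^{1/\mu}.
\]
For $c>1$ and $u\ge0$, direct integration gives
\begin{equation}\label{eq:int}
\int_u^\infty\max\{K,x\}^{-c}\,dx\le\frac{c}{c-1}\max\{K,u\}^{1-c}.
\end{equation}
First take $c=1/\mu$ and $u=j$. Since $1/(1-\mu)\le1+s$, this yields
\[
a_j\le e(1+s)\max\{K,j\}^{-(1-\mu)/\mu}.
\]
Next take $c=s(1-\mu)/\mu$ and $u=0$. Here $c-1=\eta(1+s)/\mu>0$. Hence $c/(c-1)\le1+\mu/\eta$ and $K^{1-c}=e^{-\eta L(1+s)}$, and so
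\[
\sum_ja_j^s\le e^s(1+s)^s(1+\mu/\eta)\,e^{-\eta L(1+s)}.
\]
Substituting in~\eqref{eq:first},
\[
\Pr[\dm>\varepsilon]\le\Big(e(1+s)^2(1+\mu/\eta)e^{-\eta L}\Big)^{1+s}.
\]
If the expression in parentheses is at most $1$, we may drop the exponent. Otherwise the lemma is trivial.
\end{proof}

We now prove the converse: each $d_j$ forces some manipulability.

\begin{lemma}\label{lem:lower}
Let $1\le j\le r$. If $p=1$, then $\EE[\dm]\ge H_j/(H_{d_j}+1)$. For every $p$,
\[
\EE[\dm]\ge\frac{H_j}{H_{\max\{j,\,pd_j\}}+3}-\frac1{pd_1}.
\]
\end{lemma}

\begin{proof}
Let $S$ attain $d=d_j$. By minimality, $\rk(N\setminus S)=r-j$. So the contraction $M'=M/(N\setminus S)$ has rank $j$ on $d$ elements. Any set whose removal lowers the rank of $M'$ also lowers the rank of $M$, and so has at least $d_1$ elements.

If $i\in S$ is spanned by a set $E$ in $M$, then it is spanned by $E\cap S$ in $M'$. Thresholds in $M'$ are therefore at least as large as in $M$. By~\eqref{eq:delta}, it suffices to prove the bounds for $M'$. From now on $W$, $t_i$ and $z_i$ refer to $M'$.

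Let $i^*\in W$ have the largest gap, and write $Z=z_{i^*}$ and $t=t_{i^*}$. By Lemma~\ref{lem:gaps}, given $W$ and its thresholds, $i^*$ is uniform on $W$ and is independent of $Z$. Moreover $Z$ is the maximum of $j$ independent standard exponentials. In particular, $Z$ is independent of $t$. With $A=(t-\lambda)^+$, equation~\eqref{eq:delta} gives
\begin{equation}\label{eq:star}
\dm\ge\frac{Z}{A+Z}-\mathbf 1\{t+Z\le\lambda\}.
\end{equation}

\emph{The case $p=1$.} The indicator vanishes almost surely. The total score of $W$ is at most the sum of the $j$ largest scores in $S$. So by~\eqref{eq:renyi},
\[
j(\EE t+1)=\EE\sum_{i\in W}y_i\le\sum_{l=1}^j\sum_{h=l}^d\frac1h=j(H_d-H_j+1).
\]
Thus $\EE A\le H_d-H_j$, and Claim~\ref{cl:cs} applies.

\emph{General $p$.} Given the other scores, a non-loop $i$ lies in $W$ with probability $e^{-t_i}$. Hence $\EE\sum_{i\in W}e^{t_i}\le d$, that is, $\EE e^{t}\le d/j$. Put $x=\max\{j,pd\}$. By Jensen's inequality and~\eqref{eq:H},
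\[
\EE A\le\EE\ln(1+pe^t)\le\ln(1+pd/j)\le\ln(2x/j)\le H_x-H_j+2 .
\]
By Claim~\ref{cl:cs}, the first term in~\eqref{eq:star} has mean at least $H_j/(H_x+3)$. For the second term, Lemmas~\ref{lem:gaps} and~\ref{lem:arrival} give
\[
\EE e^{-t}=\frac2j\,\EE\sum_{i\in W}e^{-y_i}\le\frac2j\sum_{l=1}^j\frac{j-l+1}{d_1}=\frac{j+1}{d_1}.
\]
Also $\EE e^{-Z}=1/(j+1)$. By independence and Markov's inequality,
\[
\Pr[t+Z\le\lambda]=\Pr[e^{-t-Z}\ge p]\le\frac1{pd_1}.\qedhere
\]
\end{proof}

\section{MHR and $\alpha$-strongly regular distributions on matroids}

We now apply Section~\ref{sec:rank} to the two classes of distributions. Lemmas~\ref{lem:gaps} and~\ref{lem:arrival} concern only scores, so they are available for every $F$.

\subsection{$\alpha$-strongly regular distributions}

\begin{theorem}\label{thm:alpha}
Let $0\le\alpha<1$, $\beta=1-\alpha$ and $p=1$. For every matroid of rank $r\ge1$,
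\[
0\le\Delta_\alpha-\Big(1-\prod_{l=1}^r\frac{l}{l+\beta}\Big)\le d_1^{-\beta/2}.
\]
In particular, $\Delta_\alpha\ge(1-\alpha)/(2-\alpha)$.
\end{theorem}

\begin{proof}
Take $V=G_\alpha$. A winner has $1-\delta_i=(e^{\beta t_i}-1)/(e^{\beta y_i}-1)$, so
\[
1-e^{-\beta z_i}\le\delta_i\le1-e^{-\beta z_i}+e^{-\beta y_i}.
\]
Let $Z$ be the largest gap in $W$. By Lemma~\ref{lem:gaps} and~\eqref{eq:renyi}, the product in the statement equals $\EE e^{-\beta Z}$. This gives the lower bound.

By Lemma~\ref{lem:arrival} and Jensen's inequality, the difference in the statement is at most $\EE e^{-\beta y_{w_1}}\le(r/d_1)^\beta$. Since $\Delta_\alpha\le1$, it is also at most $\EE e^{-\beta Z}\le(\EE e^{-Z})^\beta\le r^{-\beta}$. Take the geometric mean of these two bounds.
\end{proof}

\subsection{MHR distributions}

\begin{theorem}[Main theorem]\label{thm:main}
Let $M$ be any matroid of rank $r\ge1$, let $pd_1\ge1$, and let $\mu$ and $L$ be as in Definition~\ref{def:mu}. The worst case $\Delta_1$ over MHR distributions is attained by the exponential distribution, and
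\[
\Big(1-\frac5L\Big)\mu\ \le\ \Delta_1\ \le\ \mu+\frac{3\ln(1+\mu L)+7}{L}\ \le\ 11\mu .
\]
If $p=1$, then also $\Delta_1\ge\mu/2$.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:extremal}, so take exponential values. Integrating the tail bound of Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:excess}
\EE[(\dm-\mu)^+]\le\frac{3\ln(1+\mu L)+7}{L}.
\end{equation}
The calculation is in Appendix~\ref{app:int}. The right side is at most $10\mu$, because $\ln(1+\mu L)\le\mu L$ and $1/L\le\mu$. This proves the upper bounds.

For the lower bounds, apply Lemma~\ref{lem:lower} to an index $j$ that attains $\mu$. If $p=1$, it gives $\Delta_1\ge\mu/2$, since $H_{d_j}\ge1$. In general $H_{\max\{j,pd_j\}}\ge L$, so
\[
\Delta_1\ge(1-3/L)\mu-\frac1{pd_1}.
\]
Finally, $(1+\ln x)^2\le2x$ for $x\ge1$. Hence $1/(pd_1)\le2/L^2\le2\mu/L$.
\end{proof}

\begin{corollary}\label{cor:iff}
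Consider a sequence of matroids and participation probabilities.
\begin{enumerate}
\item If $p=1$ or $pd_1\to\infty$, then $\EE[\dm]\to0$ for every MHR distribution if and only if $\mu\to0$.
\item If $pd_1\to\infty$, then $\EE|\dm-\mu|=O(\log L/L)\to0$ for exponential values.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part is immediate from Theorem~\ref{thm:main}. For the second, write
\[
\EE|\dm-\mu|=2\,\EE[(\dm-\mu)^+]+(\mu-\Delta_1),
\]
and use~\eqref{eq:excess} together with $\mu-\Delta_1\le5/L$.
\end{proof}

The random graph was proposed in~\cite{BDS} as a first test case beyond $k$ units.

\begin{corollary}
Let the bidders be the edges of the complete graph on $\nu$ vertices, and let the feasible sets be the forests. If $p\nu\to\infty$, then
\[
\Delta_1=\frac{\ln\nu}{\ln(p\nu^2)}+o(1).
\]
\end{corollary}

\begin{proof}
The cheapest way to split the graph into $j+1$ components is to isolate $j$ vertices. So $d_j=\binom\nu2-\binom{\nu-j}2$, which lies in $[j\nu/2,\,j\nu]$. Uniformly in $j$, we get
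\[
\frac{H_j}{H_{pd_j}}=\frac{\ln j}{\ln j+\ln(p\nu)}+O\Big(\frac1{\log(p\nu)}\Big).
\]
The main term is largest at $j=\nu-1$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Extension to Equilibrium Bids}\label{sec:bne}

Consider the $k$-unit auction with $p=1$ and $1\le k<n$. In its symmetric Bayes--Nash equilibrium, a bidder bids the expected $k$-th highest competing value, conditional on winning~\cite{Krishna}. Let $Y$ be the $k$-th largest of $n-1$ independent standard exponentials. A bidder with score $x$ then bids
\[
b_V(x)=\EE[V(Y)\mid Y<x].
\]
If $X_{(1)}>\dots>X_{(n)}$ are the scores, the largest relative saving is
\[
\dm^{\eq}=1-b_V(X_{(k+1)})/b_V(X_{(1)}).
\]
Let $\Delta^{\eq}_\alpha$ be the supremum of $\EE[\dm^{\eq}]$ over $\alpha$-strongly regular distributions.

\begin{theorem}\label{thm:bne}
Put $\rho=\sqrt{1/k-1/n}\,/\ln(n/k)$ and $\gamma=\sqrt{1/k+1/(n-k)}$. Then
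\[
\frac{\rho}{16}\le\Delta^{\eq}_1\le8\rho,\qquad\text{and}\qquad
\frac{(1-\alpha)\gamma}{32}\le\Delta^{\eq}_\alpha\le9\gamma\quad\text{for }0\le\alpha<1 .
\]
Hence $\Delta_1^{\eq}\to0$ if and only if $n-k\to\infty$. For fixed $\alpha<1$, $\Delta^{\eq}_\alpha\to0$ if and only if $\min\{k,n-k\}\to\infty$.
\end{theorem}

\begin{proof}
Let $P$ be the distribution function of $Y$, let $Q=P^{-1}$, and let $\sigma$ be the standard deviation of $Y$. By~\eqref{eq:renyi}, $\EE Y=\sum_{l=k}^{n-1}1/l$ and $\sigma^2=\sum_{l=k}^{n-1}1/l^2$. Therefore
\begin{equation}\label{eq:moments}
\ln\frac nk\le\EE Y\le2\ln\frac nk,\qquad\frac1k-\frac1n\le\sigma^2\le2\Big(\frac1k-\frac1n\Big).
\end{equation}
We also have $\sqrt{1/k-1/n}=\gamma(n-k)/n$ and $(n-k)/n\le\ln(n/k)\le(n-k)/k$, so
\begin{equation}\label{eq:rhogamma}
\gamma k/n\le\rho\le\gamma .
\end{equation}

\emph{The extremal distribution.} Write $G=G_\alpha$. The ratio $b_V(x)/b_G(x)$ is the average of $V/G$ over $(0,x)$ with respect to the measure $G\,dP$. By Lemma~\ref{lem:extremal} it is non-increasing in $x$. So $V=G$ maximizes $\dm^{\eq}$ at every profile. We take $V=G$ and write $b=b_G$.

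\emph{Upper bounds.} Suppose $G(Y)$ has mean $g$ and finite standard deviation $\kappa g$. For every $x>0$ we have $b(x)\le g$, and Cauchy--Schwarz gives $g-b(x)\le\kappa g/\sqrt{P(x)}$. Hence
\[
\dm^{\eq}\le\kappa\,P(X_{(k+1)})^{-1/2}.
\]
By the formula for the density of an order statistic, the density of $X_{(k+1)}$ at $y$ is $(n/k)e^{-y}$ times that of $Y$. The variable $U=e^{-Y}$ has the $\mathrm{Beta}(k,n-k)$ distribution, so $\EE[(nU/k)^3]\le(k+1)(k+2)/k^2\le6$. Since $P(Y)$ is uniform, $\EE[P(Y)^{-3/4}]=4$. By H\"older's inequality,
\[
\EE[\dm^{\eq}]\le\kappa\,\EE\big[(nU/k)P(Y)^{-1/2}\big]\le6^{1/3}4^{2/3}\kappa\le5\kappa .
\]
For $\alpha=1$, \eqref{eq:moments} gives $\kappa\le\sqrt2\rho$, and so $\Delta_1^{\eq}\le8\rho$.

For $\alpha<1$ it suffices to treat the largest class, $\alpha=0$. Then $G(Y)=(1-U)/U$. For $k\ge3$, the moments of the beta distribution give
\[
\kappa^2=\frac{n-1}{(n-k)(k-2)}\le3\gamma^2 ,
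\]
so $5\kappa\le9\gamma$. For $k\le2$ the bound is trivial, because $9\gamma>1$.

\emph{The spread of winning probabilities.} Put $P_1=P(X_{(1)})$, $P_2=P(X_{(k+1)})$ and $D=P_1-P_2$. We claim that $\EE D\ge1/4$. Draw $Y$ from a fresh sample of $n-1$ scores, so that $\EE D=\Pr[X_{(k+1)}<Y<X_{(1)}]$.

For $k=1$ this probability is $\frac n{2n-1}\cdot\frac{n-1}{2n-2}\ge\frac14$. Now let $k\ge2$. Deleting one of the $n$ scores shows that $Y$ stochastically dominates $X_{(k+1)}$, so $\Pr[Y>X_{(k+1)}]\ge1/2$. The event $Y>X_{(1)}$ requires the top $k$ of all $2n-1$ scores to be fresh, and so has probability at most $2^{-k}\le1/4$. The claim follows.

\emph{Lower bounds.} The density of $Y$ is proportional to $e^{-ky}(1-e^{-y})^{n-1-k}$, so it is log-concave. A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$ everywhere~\cite[Lemma~5.5]{LV}. Therefore
\[
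Q(P_1u)-Q(P_2u)\ge\sigma Du\qquad(0<u<1).
\]
Also $b(x)=\int_0^1G(Q(P(x)u))\,du$. For $\alpha=1$ these facts give $b(X_{(1)})-b(X_{(k+1)})\ge\sigma D/2$. Since $b\le\EE Y$, we get $\Delta_1^{\eq}\ge\sigma/(8\,\EE Y)\ge\rho/16$.

For $\alpha<1$, use $G(x)\le e^{-\beta(x'-x)}G(x')$ for $x\le x'$. This gives
\[
b(X_{(k+1)})\le\int_0^1G(Q(P_1u))\,e^{-\beta\sigma Du}\,du\le b(X_{(1)})\int_0^1e^{-\beta\sigma Du}\,du .
\]
The second step is Chebyshev's integral inequality, as one factor increases in $u$ and the other decreases. For $0\le c\le3/2$ we have $1-\int_0^1e^{-cu}du\ge c/2-c^2/6\ge c/4$. Since $\beta\sigma D\le\sqrt2$, it follows that $\Delta_\alpha^{\eq}\ge\beta\sigma/16$.

If $k\le n/2$, then $\sigma\ge\gamma/2$ and we are done. If $k>n/2$, then $\Delta^{\eq}_\alpha\ge\Delta^{\eq}_1\ge\rho/16\ge\gamma/32$ by~\eqref{eq:rhogamma}.

\emph{The limits.} The condition for $\gamma\to0$ is immediate. For $k\ge n/2$, \eqref{eq:rhogamma} gives $\rho=\Theta((n-k)^{-1/2})$. For $k<n/2$ we have $0<\rho\le1/(\sqrt k\ln(n/k))$, which tends to $0$ uniformly in $k$ as $n\to\infty$. So $\rho\to0$ exactly when $n-k\to\infty$.
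\end{proof}

Now take exponential values and $k=\lceil\sqrt n\rceil$. Theorem~\ref{thm:bne} gives $\EE[b(X_{(k)})/b(X_{(1)})]\to1$. Theorem~\ref{thm:k}, applied with $k-1$ units, gives $\EE[X_{(k)}/X_{(1)}]\to1/2$. This is a counterexample to Proposition~6.1(2) of~\cite{BDS}. The argument there treats a limit at fixed values as if it were uniform, although the relevant order statistics move with $n$.

\section{Conclusion}

For i.i.d.\ MHR values and truthful bids, the worst-case manipulability of a matroid first-price auction is determined by the groups of bidders that face the least competition. It vanishes exactly when every group that is guaranteed $j$ winners has size at least $(j+1)^{\omega(1)}$, uniformly in $j$. For $k$ units this is the condition $k=n^{o(1)}$. Equilibrium bidding in the $k$-unit auction needs far less: it is enough that the number of losers grows.

\appendix
\section{Appendix}

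\subsection{Proof of inequality~\eqref{eq:excess}}\label{app:int}

If $\mu=1$ there is nothing to prove. Otherwise put $R=1+\mu L\ge2$ and $x_0=3\ln R+3$. We have
\[
L\cdot\EE[(\dm-\mu)^+]=\int_0^{(1-\mu)L}\Pr[\dm>\mu+x/L]\,dx .
\]
The range $x\le x_0$ contributes at most $x_0$, and the range $x\ge(1-\mu)L-1$ contributes at most $1$.

For any other $x$, put $\eta=x/L$ and $\varepsilon=\mu+\eta$. Since $x\ge1$, we have $1+\mu/\eta\le R$. Since $1-\varepsilon\ge1/L$, we have
\[
\frac1{1-\varepsilon}=1+\frac{\varepsilon}{1-\varepsilon}\le1+\varepsilon L=R+x .
\]
By Lemma~\ref{lem:tail}, the remaining contribution is at most
\[
eR\int_{x_0}^\infty(R+x)^2e^{-x}\,dx=\frac{(R+3\ln R+4)^2+1}{e^2R^2}.
\]
This expression is decreasing for $R\ge2$, and it is less than $3$ at $R=2$. The total is therefore at most $x_0+4=3\ln R+7$. \qed

\end{document}
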